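# Distributional Deep Learning with Artificial Input Noise: Exact Solutions and Limits of Extrapolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional super-resolution (DSR) adds Gaussian noise to the input of a network and trains it with the energy loss, in order to predict outside the training domain. Its guarantees assume that the same noise generated the data. In applications the noise is artificial and its level $\sigma$ is tuned. We study what the population loss learns in this case, optimizing over all measurable networks. For a univariate outcome with conditional noise scale $\nu$, predictions can leave the training range with slope at most $\nu/\sigma$, whatever the dimension or design. Injecting more noise therefore tightens the limit on extrapolation. We solve the problem exactly for single-index data with input noise $\tau<\sigma$. On a bounded product design, DSR evaluates the true link at a point pulled toward the training domain by the factor $\tau/\sigma$, which shows that the bound is sharp. On a Gaussian design, it is ridge regression inside the true link. For nonlinear multivariate outcomes we derive the small-noise bias and show that DSR ignores small violations of linear constraints satisfied by its training inputs.

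## 1 Introduction

Super-resolution models for 4D Flow MRI are usually trained on fluid simulations and applied to clinical scans. The two sources differ: simulated velocities conserve mass, for example, and measured ones need not. To handle this domain shift, Wen and Jiang (2026) proposed the DSR model $Y=h(X+\sigma\epsilon)$, where $X$ is the low resolution input, $Y$ is the high resolution output and $\epsilon$ is Gaussian. They fit $h$ with the energy loss, and their motivation is that the noise enlarges the training domain.

Their theory treats data generated by the pre-additive model itself. Their application is different, because the noise is injected by the analyst and its variance is chosen for predictive performance. When the input is a function of the output, as with downsampling, the model cannot be correct for any $\sigma>0$. The true conditional laws at different inputs are then mutually singular, while the model's laws are mutually absolutely continuous.

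In this paper, we ask what DSR learns when the injected noise is not the noise of the data. The loss is not convex in $h$, but it becomes convex when the network is allowed to randomize, and this leaves its infimum unchanged. We use this relaxation to obtain four results.

1. **A limit on extrapolation.** For a univariate outcome, predictions leave the training range with slope at most (outcome noise)/(injected noise). With a noiseless outcome they never leave it (Theorem 1).
2. **An exact solution on bounded domains.** Excess noise shortens long extrapolation distances by the factor $\tau/\sigma$ (Theorem 2).
3. **An exact solution for Gaussian designs.** Above an explicit threshold, DSR is ridge regression inside the link. It discards the part of a test input that violates the training constraints (Theorem 3).
4. **A multivariate bias formula.** The leading bias is $1-2^{-1/2}\approx0.29$ times that of least squares with injected noise, plus an explicit curvature term (Theorem 4).

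Section 2 reviews related work, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2 Related Works

**Extrapolation with pre-additive noise** was introduced by Shen and Meinshausen (2025), who learn the noise law together with a monotone link and show that noise in the data helps extrapolation. They also study a misspecified quadratic model, where the fit becomes linear. Wen and Jiang (2026) consider single-index links. Šola et al. (2026) treat interactions, von Kügelgen et al. (2025) treat Gaussian latent shifts, and Chen et al. (2026) give convergence rates. These extensions concern classes that contain or approximate the truth. Tuning the level of additive noise is also common in forecasting (Chakraborty et al., 2026). To our knowledge, the unrestricted minimizer of the resulting misspecified loss has not been studied.

**Noise injection** under squared loss is approximately Tikhonov regularization (Webb, 1994; Bishop, 1995). Camuto et al. (2020) extend this to hidden layers, and Rothfuss et al. (2019) to conditional likelihoods. These analyses expand a smooth loss of one noisy output. The energy loss is not smooth and couples two noisy outputs. Our results describe its global minimizers, and Theorems 1–3 require no small-noise approximation.

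**Classical tools** used below include the half-space representation of the energy distance (Baringhaus and Franz, 2004; Székely and Rizzo, 2013), the elimination of randomization (Dvoretzky et al., 1951), and single crossing under exponential tilting (Karlin, 1968). We also use the Gaussian Harnack inequality (Wang, 1997), a relative of the certificates in randomized smoothing (Cohen et al., 2019).

## 3 Model and Theoretic Results

### 3.1 The population DSR problem

Let $(X,Y)\in\mathbb R^d\times\mathbb R^p$ with $E\|Y\|<\infty$. Write $\mathcal X$ for the support of $X$ and $P_x$ for the law of $Y$ given $X=x$. Let $\epsilon,\epsilon'$ be independent $N(0,I_d)$ vectors, independent of the data. For $\sigma>0$ put $Z=X+\sigma\epsilon$ and $Z'=X+\sigma\epsilon'$. The expected DSR training loss is

$$\mathcal L(h)=E\|Y-h(Z)\|-\tfrac12E\|h(Z)-h(Z')\|.$$

We minimize over all measurable $h$ with $E\|h(Z)\|<\infty$. The loss is Lipschitz for the $L^1$ norm under the law of $Z$, so any family of networks dense in that norm has the same infimum.

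Let $d\omega$ be the uniform probability on the unit sphere of $\mathbb R^p$, and choose $c_p$ so that $c_p\int|\omega^\top y|\,d\omega=\|y\|$. Define

$$\mathcal C(\mu,\mu')=c_p\iint\{\mu(\omega^\top y\le t)-\mu'(\omega^\top y\le t)\}^2\,dt\,d\omega .$$

For laws with finite means, this is half the energy distance. We write $\phi_\sigma$ for the centered Gaussian density with variance $\sigma^2$ in each coordinate.

**Definition 3.1 (DSR solution).** A *randomized network* is a Markov kernel $K$ from $\mathbb R^d$ to $\mathbb R^p$. Its predictive law at $x\in\mathbb R^d$ and its risk are

$$Q_x=\int K(z,\cdot)\,\phi_\sigma(z-x)\,dz,\qquad \mathcal R(K)=E\,\mathcal C(Q_X,P_X).$$

A *DSR solution* is a minimizer of $\mathcal R$. Its point prediction $m(x)$ is the mean of $Q_x$, when this exists.

We identify kernels that agree for almost every $z$, and identify a function $h$ with the kernel $\delta_{h(z)}$. Then $\mathcal L(h)-\mathcal R(h)$ does not depend on $h$. The next result shows that DSR solutions describe the limits of training.

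**Proposition 1 (Existence and convergence).** A DSR solution exists, and $\min_K\mathcal R(K)=\inf_h\mathcal R(h)$. Every minimizing sequence has a subsequence whose predictive laws converge weakly, at every $x\in\mathbb R^d$, to those of a solution. If $\mathcal X$ has nonempty interior, the solution is unique.

### 3.2 Extrapolability under artificial noise

Below, $\eta\sim N(0,I_d)$ is independent of $X$ and represents the noise in the data. We first locate the level at which the model stops being correct. This is an elementary consequence of comparing Gaussian experiments in the sense of Blackwell (1953).

**Proposition 2 (Noise threshold).** Let $Y=g(X+\tau\eta)$, where $\tau>0$ and $g$ is measurable and not almost everywhere constant. Let $P_x$ be the law of $g(x+\tau\eta)$ for every $x$, and suppose $\mathcal X$ has nonempty interior.

(a) If $\sigma\le\tau$, the solution satisfies $Q_x=P_x$ for every $x\in\mathbb R^d$. If $\sigma<\tau$, no function attains the infimum.

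(b) If $\sigma>\tau$, then $Q_x\ne P_x$ for Lebesgue-almost every $x$.

Our first main result assumes no model for the data. We measure how far a test input lies from the training inputs by

$$r_\sigma(x)=\inf_{r>0}\left\{\frac r\sigma+\sqrt{\log\frac1{\Pr(\|X-x\|\le r)}}\right\}.$$

**Theorem 1 (Limit on extrapolation).** Let $p=1$. Suppose that $y_-\le E(Y\mid X)\le y_+$ and that, for some $\nu\ge0$,

$$E\big[e^{\lambda\{Y-E(Y\mid X)\}}\mid X\big]\le e^{\lambda^2\nu^2/2}\qquad(\lambda\in\mathbb R).$$

Then every DSR solution satisfies, for all $x\in\mathbb R^d$ and $s\ge0$,

$$Q_x\big(y>y_++\nu\{r_\sigma(x)+s\}\big)\le e^{-s^2/2},$$

and the corresponding bound holds below $y_-$. Consequently,

$$\operatorname{dist}\big(m(x),[y_-,y_+]\big)\le\nu\big\{r_\sigma(x)+\sqrt{\pi/2}\big\}.$$

If $\nu=0$, every $Q_x$ is concentrated on $[y_-,y_+]$.

*Remark.* For bounded $\mathcal X$ we have $\sigma r_\sigma(x)\le\operatorname{dist}(x,\mathcal X)+\operatorname{diam}\mathcal X$. Also, $\sigma r_\sigma(x)\to\operatorname{dist}(x,\mathcal X)$ as $\sigma\to0$. The slope of extrapolation is thus at most $\nu/\sigma$. If $Y=g(X+\tau\eta)$ with $g$ $L$-Lipschitz, Gaussian concentration gives $\nu=L\tau$ (Boucheron et al., 2013, Theorem 5.5). The truth may then grow with slope $L$, but the prediction only with slope $L\tau/\sigma$.

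### 3.3 Exact solutions for single-index data

Now consider the single-index model

$$Y=g\{\beta^\top(X+\tau\eta)\},\qquad\|\beta\|=1,\quad\tau\ge0,\tag{1}$$

where $g$ is continuous, strictly increasing and of polynomial growth. The fitted network remains unrestricted. Put $\theta=\tau/\sigma$ and $\Phi_\tau(t)=\Pr(\tau\eta_1\le t)$.

**Theorem 2 (Bounded training domain).** Assume (1) with $\tau<\sigma$. Suppose $U=\beta^\top X$ has a density that is positive on $(u_-,u_+)$ and zero outside this bounded interval. Suppose also that $U$ is independent of $X-U\beta$. Then the unique DSR solution is

$$h(z)=g\{q(\beta^\top z)\},$$

where $q(s)$ is the unique root $t$ of

$$E\big[\phi_\sigma(s-U)\{\Phi_\tau(t-U)-\Phi_\sigma(s-U)\}\big]=0.\tag{2}$$

The function $q$ is continuous and strictly increasing, and

$$q(s)=\theta s+(1-\theta)c(s),\qquad c(s)\in(u_-,u_+),\qquad \lim_{s\to\pm\infty}c(s)=u_\pm .$$

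*Remark.* The independence condition is automatic when $d=1$. Since $\theta\sigma=\tau$, the predictive law at $x$ is that of

$$g\{\theta\beta^\top x+(1-\theta)\,c(\beta^\top x+\sigma\eta_1)+\tau\eta_1\}.$$

Far to the right of the data, DSR therefore uses the correct link and noise level at the wrong index, namely $u_++\theta(\beta^\top x-u_+)$. The identity link attains the slope in Theorem 1. For the cubic link and $\sigma=2\tau$, the ratio of predicted to true mean tends to $1/8$. For $\tau=0$, the prediction levels off at $g(u_+)$.

The next theorem allows a singular covariance, which represents linear constraints such as mass conservation.

**Theorem 3 (Gaussian training domain).** Assume (1) with $X\sim N(0,\Sigma)$. Let $\Pi$ be the orthogonal projection onto the range of $\Sigma$, and define

$$M=\Sigma(\Sigma+\sigma^2I)^{-1},\qquad\beta_\lambda=(\Sigma+\lambda I)^{-1}\Sigma\beta.$$

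(a) If $\sigma\|\Pi\beta\|>\tau$, the unique DSR solution is $h(z)=g(\beta_\lambda^\top z)$. Here $\lambda=(1-\rho)\sigma^2$, and $\rho$ is the unique root in $(0,1)$ of

$$\rho^2\,\beta_{(1-\rho)\sigma^2}^\top(I+M)\beta_{(1-\rho)\sigma^2}=\theta^2+\beta^\top M\beta.\tag{3}$$

(b) If $\sigma\|\Pi\beta\|\le\tau$, then for every $\gamma$ with $\Pi\gamma=\Pi\beta$ and $\sigma\|\gamma\|\le\tau$, there is a zero-risk solution whose predictive law at $x$ is that of $g(\gamma^\top x+\tau\eta_1)$.

*Remark.* The penalty does not depend on $g$. In case (a), $h(z)=h(\Pi z)$, so arbitrarily large violations of the constraints have no effect on the prediction. Strictly below the threshold, with $\Sigma$ singular, the loss does not determine their effect. For $\tau=0$, equation (3) gives $\lambda\sim(1-2^{-1/2})\sigma^2$ as $\sigma\to0$. For a linear link, least squares with the same injected noise has penalty $\sigma^2$.

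### 3.4 Multivariate outcome

We turn to a nonlinear super-resolution map, under the following conditions.

- **(C1)** $X$ lies in a linear subspace $V\subset\mathbb R^d$. It has a positive density $p_X$ on $V$, and $\log p_X$ is $C^2$ with bounded first and second derivatives.
- **(C2)** $Y=f(X)$, where $f:V\to\mathbb R^p$ is $C^3$ with bounded derivatives of orders one to three, and $E\|Y\|^6<\infty$.
- **(C3)** The third largest singular value of the Jacobian of $f$ is bounded away from zero.

Let $\Pi$ be the orthogonal projection onto $V$ and let $\xi$ be standard Gaussian on $V$. At a point of $V$, write $J=\nabla f$, $H=\nabla^2f$ and $s=\nabla\log p_X$. Let $N(a)=(I-aa^\top/\|a\|^2)/\|a\|$ be the Hessian of the Euclidean norm. Define

$$A=E\,N(J\xi),\qquad\Lambda f=A^{-1}E\{N(J\xi)H[\xi,\xi]\},$$

$$w=\kappa Js-\tfrac{\sqrt2-1}2\Lambda f,\qquad\kappa=1-2^{-1/2}.$$

Thus $\Lambda f$ is a weighted version of the Laplacian $\Delta f=E\,H[\xi,\xi]$.

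**Theorem 4 (Small-noise bias).** Assume (C1)–(C3), and put $h^*_\sigma=(f+\sigma^2w)\circ\Pi$. As $\sigma\to0$, we have $\mathcal L(h^*_\sigma)=\inf\mathcal L+O(\sigma^4)$. Let $h_\sigma$ be any networks with $\mathcal L(h_\sigma)=\inf\mathcal L+O(\sigma^4)$.

(a) For any deterministic $x_\sigma\perp V$ with $\|x_\sigma\|=O(\sigma)$,

$$h_\sigma(Z+x_\sigma)=h^*_\sigma(Z)+O_P(\sigma^{5/2}).$$

(b) If also $E\|h_\sigma(Z)\|^6=O(1)$, the prediction $m_\sigma(x)=E\,h_\sigma(x+\sigma\epsilon)$ satisfies

$$E\|m_\sigma(X)-f(X)-\sigma^2b(X)\|=O(\sigma^{5/2}),$$

where

$$b=\kappa(\Delta f+Js)+\tfrac{\sqrt2-1}2(\Delta f-\Lambda f).$$

*Remark.* Condition (C3) holds if $\dim V\ge3$ and a linear downsampler $D$ satisfies $Df(x)=x$. Least squares with injected noise learns $E(Y\mid Z)$, whose noise-averaged prediction has the classical leading bias $\sigma^2(\Delta f+Js)$. DSR retains the fraction $\kappa$ of this term, and its second term vanishes for affine $f$. Part (a) says that a constraint violation of order $\sigma$ affects the output only at order $\sigma^{5/2}$.

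For noiseless outcomes, Theorem 1 confines univariate predictions to the convex hull of the training outputs. This fails for the multivariate loss.

**Proposition 3 (Multivariate overshoot).** Let $d=p=2$, and let $Y=X$ be uniform on the vertices of an equilateral triangle $T$. For every $\sigma>0$, every DSR solution has $Q_x(T)<1$ for all $x$.

## 4 Conclusion, limitation and discussion

Injected noise and noise in the data play different roles in DSR. For univariate outcomes, noise in the data is what permits extrapolation beyond the training range, and injecting more than that amount reduces it. Excess noise also has a benefit: in the settings of Theorems 3 and 4, it makes the network ignore violations of linear training constraints. This is a possible explanation for gains in moving from simulated to measured flows, although we have not tested it on data.

Our results concern population risk and unrestricted networks. A fixed architecture or optimizer may extrapolate through its own inductive bias. Proposition 1 gives convergence of predictive laws, and convergence of their means additionally requires uniform integrability. Theorem 1 applies to each coordinate under a coordinatewise energy loss, but Proposition 3 rules out its direct extension to the Euclidean loss. Theorem 4 does not cover outcomes with fine-scale detail that the input leaves undetermined.

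## Appendix: Proofs

Constants $c,C>0$ may change from line to line. For a Borel set $B$, the function $x\mapsto Q_x(B)$ is the Gaussian convolution of a bounded function, so it is real analytic. It vanishes at one point only if $K(\cdot,B)=0$ almost everywhere. We also use the injectivity of Gaussian convolution on bounded functions, which is the completeness of the Gaussian location family.

### A.1 Proof of Proposition 1

Write $\bar\mu(t)=\mu(\|y\|>t)$. For $t>0$,

$$\mu(\omega^\top y>t)\le\bar\mu(t),\qquad\int\mu(\omega^\top y>t)\,d\omega\ge c\,\bar\mu(2t).$$

By Jensen's inequality, $\mathcal C(\mu,\delta_0)$ is therefore comparable to $\int_0^\infty\bar\mu(t)^2dt$. Since $\sqrt{\mathcal C}$ is an $L^2$ distance and $E\|Y\|<\infty$,

$$E\int_0^\infty\bar Q_X(t)^2\,dt\le C\{1+\mathcal R(K)\}.\tag{4}$$

*Existence and convergence.* Let $K_n$ be a minimizing sequence and draw $\hat Y_n\sim K_n(Z,\cdot)$. By (4), $t\Pr(\|\hat Y_n\|>t)^2\le C$, so the laws of $(Z,\hat Y_n)$ are tight. Along a subsequence they converge to the law of $(Z,\hat Y)$, where $\hat Y\sim K(Z,\cdot)$ for some kernel $K$.

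The law of $Z$ is fixed. Hence $L^1$ approximation gives $E\{a(Z)k(\hat Y_n)\}\to E\{a(Z)k(\hat Y)\}$ for every integrable $a$ and bounded continuous $k$. Take $a=\phi_\sigma(\cdot-x)/p_Z$, where $p_Z>0$ is the density of $Z$. This gives weak convergence of the predictive laws at every $x$. By Fatou's lemma, $K$ is a solution.

*Equality of the infima.* Let $\mathcal R(K)<\infty$, and replace outputs of norm greater than $n$ by $0$. For almost every $t$, this changes $Q_x(\omega^\top y\le t)$ by at most $\bar Q_x(\max(n,|t|))$. By (4) and dominated convergence, the risks converge. We may thus assume that $K$ is concentrated on a ball.

Partition $\mathbb R^d$ into cubes $S$ of side $1/n$. On each cube, choose a measurable $h_n$ that maps the uniform law to the average of $K(z,\cdot)$ over the cube. The predictive laws of $h_n$ and $K$ at $x$ differ in total variation by at most $\sum_S|S|\operatorname{osc}_S\phi_\sigma(\cdot-x)$. This tends to zero uniformly in $x$. All these laws lie in one ball, so $\mathcal R(h_n)\to\mathcal R(K)$.

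*Uniqueness.* The risk is a squared $L^2$ distance and $K\mapsto Q$ is affine. Two solutions therefore have the same $Q_X$ almost surely, and the same $Q_x$ on $\mathcal X$ by continuity. If $\mathcal X$ has interior, analyticity and completeness show that the kernels agree. ∎

### A.2 An optimality criterion

Let $K_0$ have predictive laws $Q^0_x$. Draw $Y'\sim K_0(Z',\cdot)$, and suppose $E\|Y'\|<\infty$. Define

$$\Psi(z,y)=E\big(\|y-Y\|-\|y-Y'\|\ \big|\ Z=z\big).$$

**Lemma 1.** For every kernel $K$,

$$\mathcal R(K)-\mathcal R(K_0)=E\,\mathcal C(Q_X,Q^0_X)+E\int\Psi(Z,y)\,(K-K_0)(Z,dy).\tag{5}$$

In particular:

(i) If $K_0=\delta_h$ and $h(z)$ uniquely minimizes $\Psi(z,\cdot)$ for every $z$, then $h$ is the unique solution.

(ii) If $K_0$ is a solution, the last term of (5) is nonnegative whenever $\mathcal R(K)<\infty$.

*Proof.* Put $\chi=1\{\omega^\top Y\le t\}-1\{\omega^\top Y'\le t\}$. Then

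$$\|y-Y\|-\|y-Y'\|=c_p\iint\chi\,\big(1-2\cdot1\{\omega^\top y\le t\}\big)\,dt\,d\omega .$$

Fubini's theorem applies because $c_p\iint|\chi|=\|Y-Y'\|$ is integrable.

Let $F,F^0,F^P$ be the half-space probabilities under $Q_X,Q_X^0,P_X$. Given $X$, outputs drawn at $Z$ are independent of $(Y,Y')$. The last term of (5) therefore equals $2c_pE\iint(F-F^0)(F^0-F^P)$. Expanding $(F-F^P)^2$ proves (5), and (i) follows. For (ii), apply (5) to $K_0+\delta(K-K_0)$, divide by $\delta$ and let $\delta\downarrow0$. ∎

For $p=1$, the function $\Psi(z,\cdot)$ is absolutely continuous, with almost everywhere derivative

$$\partial_y\Psi(z,y)=2\{\Pr(Y\le y\mid Z=z)-\Pr(Y'\le y\mid Z=z)\}.\tag{6}$$

### A.3 Proof of Proposition 2

For $\sigma\le\tau$, let $K(z,\cdot)$ be the law of $g(z+\sqrt{\tau^2-\sigma^2}\,\eta)$. Then $Q_x=P_x$ everywhere, so $K$ is the unique solution. For $\sigma<\tau$, no $K(z,\cdot)$ is a point mass. This proves (a).

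For (b), choose $B$ such that $g^{-1}(B)$ and its complement both have positive measure. If $Q_x=P_x$ on a set of positive measure, analyticity gives $Q_x(B)=P_x(B)$ everywhere. By completeness,

$$1_{g^{-1}(B)}=K(\cdot,B)*\phi_{\sqrt{\sigma^2-\tau^2}}\quad\text{almost everywhere}.$$

A continuous function cannot agree almost everywhere with such an indicator. ∎

### A.4 Proof of Theorem 1

Let $T_t(x)=Q_x(y>t)$ and $S_t(x)=P_x(y>t)$, so that $\mathcal R=\int E\{T_t(X)-S_t(X)\}^2dt$.

**Step 1. Comparison of tails.** Fix $t$. With probability $\delta$, replace the output $y$ by $\min(y,t)$. This multiplies $T_u$ by $1-\delta$ for $u\ge t$ and leaves it unchanged for $u<t$. Optimality at $\delta=0$ gives

$$\int_t^\infty E\,T_u(X)^2du\le\int_t^\infty E\{T_u(X)S_u(X)\}du.$$

The left side is finite by (4). The Cauchy–Schwarz inequality yields

$$\int_t^\infty E\,T_u(X)^2du\le\int_t^\infty E\,S_u(X)^2du.\tag{7}$$

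**Step 2. A bound on the training domain.** Let $\hat W$ be the minimum of two conditionally independent draws from $Q_X$, and define $W$ likewise from $P_X$. Inequality (7) says that $E(\hat W-t)_+\le E(W-t)_+$ for all $t$. Multiply by $\lambda^2e^{\lambda t}$, where $\lambda>0$, and integrate over $t$. Since a minimum is at most an average,

$$Ee^{\lambda\hat W}\le Ee^{\lambda W}\le E\big[\{E(e^{\lambda Y/2}\mid X)\}^2\big]\le e^{\lambda y_++\lambda^2\nu^2/4}.$$

If $\nu=0$, then $\hat W\le y_+$ almost surely. So $T_{y_+}$ vanishes somewhere, and hence everywhere. If $\nu>0$, Chernoff's bound gives, for $a\ge0$ and $t=y_++\nu a$,

$$E\,T_t(X)^2=\Pr(\hat W>t)\le e^{-a^2}.\tag{8}$$

**Step 3. Transfer to a test input.** We may assume $T_t>0$. Put $\ell=\sqrt{2\log(1/T_t)}$ and $\delta=\|x-x'\|/\sigma>0$. Apply Hölder's inequality to the Gaussian likelihood ratio, using $0\le K\le1$. For $k>1$ this gives

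$$T_t(x)\le T_t(x')^{1/k}\exp\{\delta^2/(2(k-1))\}.$$

If $\ell(x')>\delta$, choosing $k=\ell(x')/\{\ell(x')-\delta\}$ gives $\ell(x)\ge\ell(x')-\delta$. Otherwise that inequality is trivial. Thus $\ell$ is $1/\sigma$-Lipschitz.

Suppose $\alpha=\Pr(\|X-x\|\le r)>0$. By (8), some $x'$ in this ball has $T_t(x')^2\le e^{-a^2}/\alpha$. Hence $\ell(x')\ge a-\sqrt{\log(1/\alpha)}$. Using the Lipschitz bound and optimizing over $r$, we obtain $\ell(x)\ge a-r_\sigma(x)$.

Taking $a=r_\sigma(x)+s$ proves the upper tail bound. Replacing $Y$ by $-Y$ gives the lower one. Integrating over $s$ bounds the mean. ∎

### A.5 Proof of Theorem 2

By independence, the law of $U$ given $Z=z$ is proportional to $\phi_\sigma(s-u)\Pr(U\in du)$, where $s=\beta^\top z$. Write $E_s$ and $\Pr_s$ for this law. Put

$$e_{s,t}(u)=\Phi_\tau(t-u)-\Phi_\sigma(s-u),\qquad c=\frac{t-\theta s}{1-\theta}.$$

Because $\tau<\sigma$, the function $e_{s,t}$ is positive for $u<c$ and negative for $u>c$.

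**Step 1. The root.** The function $E_se_{s,t}(U)$ is jointly continuous in $(s,t)$. It is negative when $c\le u_-$, positive when $c\ge u_+$, and strictly increasing in $t$ between these values. So (2) has a unique root $q(s)$, with $c(s)\in(u_-,u_+)$. The root is locally bounded and unique, hence continuous.

**Step 2. Single crossing.** Since $E_se_{s,q(s)}(U)=0$, the quantity $E_{s'}e_{s,q(s)}(U)$ is a positive multiple of

$$E_s\Big[\big\{e^{(s'-s)(U-c(s))/\sigma^2}-1\big\}\,e_{s,q(s)}(U)\Big].$$

Both factors change sign at $c(s)$. Therefore

$$\operatorname{sign}E_{s'}e_{s,q(s)}(U)=\operatorname{sign}(s-s').\tag{9}$$

For $s'>s$, it follows that $E_{s'}e_{s',q(s)}(U)<E_{s'}e_{s,q(s)}(U)<0$. Hence $q(s')>q(s)$.

**Step 3. Limits.** Suppose $c=c(s)\le u_+-2\delta$ along a sequence $s\to\infty$, for some $\delta>0$. Then $v=(s-c)/\sigma\to\infty$. Write $\phi=\phi_1$ and $\Phi=\Phi_1$. For $u<c$ and $v\ge1$,

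$$e_{s,q(s)}(u)\le1-\Phi(v)\le\phi(v).$$

For $u\in[u_+-\delta,u_+]$, with the convention $1/0=\infty$,

$$-e_{s,q(s)}(u)=\Phi\{v-(u-c)/\sigma\}-\Phi\{v-(u-c)/\tau\}.$$

Put $\delta'=\min\{1,\delta(1/\tau-1/\sigma)\}$. For large $v$, the interval between the two arguments contains a subinterval of $[0,v]$ of length $\delta'$. The difference is then at least $\delta'\phi(v)$.

Since $\Pr_s(U\ge u_+-\delta)\to1$, we obtain $E_se_{s,q(s)}(U)<0$, a contradiction. So $c(s)\to u_+$, and the other limit is symmetric. In particular, the range $I$ of $q$ is $\mathbb R$ when $\tau>0$ and $(u_-,u_+)$ when $\tau=0$.

**Step 4. Optimality.** Let $h(z)=g\{q(\beta^\top z)\}$. Polynomial growth makes $h(Z)$ integrable. Take $K_0=\delta_h$ and $s'=\beta^\top z$. At $y=g\{q(s)\}$, expression (6) equals $2E_{s'}e_{s,q(s)}(U)$. By (9), it has the sign of $y-h(z)$. Outside $g(I)$ it vanishes, because $Y$ and $Y'$ lie in this interval almost surely.

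Thus $h(z)$ uniquely minimizes $\Psi(z,\cdot)$, and Lemma 1(i) applies. ∎

### A.6 Proof of Theorem 3

(a) In an eigenbasis of $\Sigma$, the left side of (3) is seen to increase continuously and strictly from $0$ to $\|\Pi\beta\|^2+\beta^\top M\beta$ as $\rho$ runs over $(0,1)$. The right side lies strictly between these values, so the root exists and is unique.

Put $\gamma=\beta_\lambda$ and $K_0=\delta_h$. Given $Z=z$, we have $X\sim N(Mz,\sigma^2M)$. Hence, conditionally,

$$g^{-1}(Y)\sim N(\beta^\top Mz,\ \tau^2+\sigma^2\beta^\top M\beta),$$

$$g^{-1}(Y')\sim N(\gamma^\top Mz,\ \sigma^2\gamma^\top(I+M)\gamma).$$

By (3), the ratio of the first standard deviation to the second is $\rho$. At $y=g(t)$, expression (6) therefore has the sign of

$$(t-\beta^\top Mz)-\rho(t-\gamma^\top Mz).$$

The identity $(\Sigma+\lambda I)\gamma=\Sigma\beta$ is equivalent to $M\beta-\rho M\gamma=(1-\rho)\gamma$. So the last display equals $(1-\rho)(t-\gamma^\top z)$. Outside the range of $g$, expression (6) vanishes. Lemma 1(i) proves (a).

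(b) Let $K(z,\cdot)$ be the law of $g\big(\gamma^\top z+\sqrt{\tau^2-\sigma^2\|\gamma\|^2}\,\eta_1\big)$. It has the stated predictive laws. These equal $P_x$ on the range of $\Sigma$. ∎

### A.7 Proof of Theorem 4

Let $\mathcal J$ be the compact set of matrices satisfying the bounds on $J$ in (C2) and (C3). In suitable orthonormal coordinates, $\|J\xi\|\ge c\|(\xi_1,\xi_2,\xi_3)\|$. Therefore, for every $C$,

$$\sup_{J\in\mathcal J}E\{e^{C\|\xi\|}\|J\xi\|^{-2}\}<\infty.\tag{10}$$

Write $n(a)=a/\|a\|$. For $a,a'\ne0$ and every $e$,

$$\|N(a)-N(a')\|\le C\|a-a'\|\big(\|a\|^{-2}+\|a'\|^{-2}\big),$$

$$\Big|\,\|a+e\|-\|a\|-n(a)^\top e-\tfrac12e^\top N(a)e\,\Big|\le C\|e\|^3\|a\|^{-2}.\tag{11}$$

Both follow from Taylor's theorem when the increment is at most $\|a\|/2$. Otherwise they follow by bounding each term, taking $\|a\|\le\|a'\|$ in the first.

The first inequality and (10) show that $A$ and $E\{N(J\xi)H[\xi,\xi]\}$ are bounded Lipschitz functions on $V$. The matrix $A$ is positive definite because $J\xi$ is not confined to a line. By compactness of $\mathcal J$, this holds uniformly. Hence $w$ is bounded and Lipschitz.

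**Step 1. Rescaling.** Take $K_0=\delta_{h^*_\sigma}$. Then $\Psi(z,\cdot)$ depends only on $\Pi z$, so fix $z\in V$. All estimates below are uniform in $z$ and $\sigma\le1$.

Given $Z=z$, the vector $(X-z)/\sigma$ has the law of $\xi$ reweighted by $R_1=p_X(z+\sigma\xi)/E\,p_X(z+\sigma\xi)$. The vector $(\Pi Z'-z)/\sigma$ is obtained by adding an independent standard Gaussian. It thus has the law of $\sqrt2\xi$ reweighted by

$$R_{\sqrt2}=E\big[R_1\{(\xi+\xi')/\sqrt2\}\mid\xi\big],$$

where $\xi'$ is an independent copy of $\xi$. By (C1), for $k\in\{1,\sqrt2\}$,

$$ER_k=1,\qquad R_k=1+\sigma s^\top\xi/k+O(\sigma^2e^{C\|\xi\|}).$$

Define $\psi(v)=\sigma^{-1}\Psi(z,h^*_\sigma(z)+\sigma v)$. Taylor expansion of $f$ and the Lipschitz property of $w$ give

$$\psi(v)=E\{R_1\|J\xi+e_1-v\|\}-E\{R_{\sqrt2}\|\sqrt2J\xi+e_{\sqrt2}-v\|\},\tag{12}$$

where

$$e_1=\sigma\big(\tfrac12H[\xi,\xi]-w\big)+O(\sigma^2e^{C\|\xi\|}),\qquad e_{\sqrt2}=\sigma H[\xi,\xi]+O(\sigma^2e^{C\|\xi\|}).$$

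**Step 2. Small $v$.** Symmetry gives $E\,n(J\xi)=0$. Gaussian integration by parts gives $E\{n(J\xi)s^\top\xi\}=AJs$. Apply (11) at $a=kJ\xi$, with increments $e_k-v$ and $e_k$. Using (10), for $\|v\|\le1$ we obtain

$$E\big[R_k\{\|kJ\xi+e_k-v\|-\|kJ\xi+e_k\|\}\big]=\frac1k\Big[\tfrac12v^\top Av-\sigma v^\top AJs-v^\top E\{N(J\xi)e_k\}\Big]+O(\sigma^3+\|v\|^3).$$

The error includes the terms of order $\sigma^2\|v\|$ and $\sigma\|v\|^2$, by Young's inequality. Subtracting the two cases, the linear term in $\psi(v)-\psi(0)$ is

$$-\sigma v^\top A\big\{\kappa Js+(\tfrac12-2^{-1/2})\Lambda f-w\big\}.$$

This vanishes by the definition of $w$. Thus

$$\psi(v)-\psi(0)=\tfrac\kappa2v^\top Av+O(\sigma^3+\|v\|^3).\tag{13}$$

**Step 3. Large $v$.** Put $\psi_0(v)=E\|J\xi-v\|-E\|\sqrt2J\xi-v\|$. Subtracting $\|v\|$ from both norms in (12) shows that $\sup_v|\psi(v)-\psi_0(v)|\le C\sigma$. With $a_\omega=\|J^\top\omega\|$, which is positive for almost every $\omega$,

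$$\psi_0(v)-\psi_0(0)=2c_p\int\!\!\int_0^{|\omega^\top v|}\big\{\Phi(t/a_\omega)-\Phi\big(t/(\sqrt2a_\omega)\big)\big\}\,dt\,d\omega.$$

This is positive for $v\ne0$, nondecreasing along rays, and continuous in $(v,J)$. For each $\delta>0$, it is therefore bounded away from zero on $\{\|v\|\ge\delta\}\times\mathcal J$.

Choose $\delta$ small enough that the quadratic term in (13) absorbs the cubic error on $\|v\|\le\delta$. Then, for all small $\sigma$ and all $v$,

$$\psi(v)-\psi(0)\ge c\min(\|v\|^2,1)-C\sigma^3.$$

**Step 4. Conclusion.** For any $h$, put $v=\{h(Z)-h^*_\sigma(Z)\}/\sigma$. Lemma 1 gives

$$\mathcal L(h)-\mathcal L(h^*_\sigma)\ge c\sigma E\min(\|v\|^2,1)-C\sigma^4.$$

This proves that $h^*_\sigma$ is within $O(\sigma^4)$ of optimal. For $h=h_\sigma$, it also gives $E\min(\|v\|^2,1)=O(\sigma^3)$, which proves (a) when $x_\sigma=0$.

For $x_\sigma\perp V$, the likelihood ratio of $Z+x_\sigma$ to $Z$ has second moment $e^{\|x_\sigma\|^2/\sigma^2}=O(1)$. The $O_P$ bound therefore transfers by Cauchy–Schwarz. Since $h^*_\sigma(Z+x_\sigma)=h^*_\sigma(Z)$, part (a) follows.

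Under the sixth-moment assumption, split at $\|v\|=1$ and use Hölder's inequality:

$$E\|h_\sigma(Z)-h^*_\sigma(Z)\|\le\sigma\{E\min(\|v\|^2,1)\}^{1/2}+C\Pr(\|v\|>1)^{5/6}=O(\sigma^{5/2}).$$

Finally, uniformly on $V$,

$$E\,h^*_\sigma(x+\sigma\epsilon)=f(x)+\sigma^2\{\tfrac12\Delta f(x)+w(x)\}+O(\sigma^3).$$

Since $\tfrac12\Delta f+w=b$, this proves (b). ∎

### A.8 Proof of Proposition 3

Rescale so that $T$ has unit sides and vertices $y_1,y_2,y_3$. If $Q_x(T)=1$ for one $x$, the solution is concentrated on $T$. Averaging over the six symmetries of $T$ gives, by convexity, a symmetric solution $K_0$ concentrated on $T$.

Let $\mu=(Q^0_{y_1}+Q^0_{y_2})/2$. Under $\mu$, the mean barycentric coordinates have the form $((1-\gamma)/2,(1-\gamma)/2,\gamma)$. We have $\gamma>0$. Otherwise $K_0$ would be concentrated on one edge and, by symmetry, on all three, whose intersection is empty.

Let $o$ be the midpoint of the edge $y_1y_2$ and $n$ its outward unit normal. At $z=o+tn$, the posterior of $X$ tends to $(1/2,1/2,0)$ as $t\to\infty$. For each $\delta>0$, there is consequently a nonempty open set of $z$ on which $\Psi(z,\cdot)$ is uniformly within $\delta$ of

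$$\Psi_\infty(y)=\tfrac12(\|y-y_1\|+\|y-y_2\|)-\int\|y-y'\|\,\mu(dy').$$

For $y\in T$, convexity of the norm gives

$$\Psi_\infty(y)\ge\gamma\big\{\tfrac12(\|y-y_1\|+\|y-y_2\|)-\|y-y_3\|\big\}\ge-\gamma/2.$$

On the other hand, $\Psi_\infty(o+tn)\to-\gamma\sqrt3/2$ as $t\to\infty$. Take $\delta$ small and $t$ large, and move the output on the open set to $o+tn$. This makes the last term of (5) negative, contradicting Lemma 1(ii). ∎
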